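\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\x{\mathbf{x}}
\def\y{\mathbf{y}}
\def\z{\mathbf{z}}
\def\p{\mathbf{p}}
\def\g{\mathbf{g}}
\def\n{\mathbf{n}}
\def\va{\mathbf{a}}
\def\vb{\mathbf{b}}
\def\vc{\mathbf{c}}
\def\ve{\mathbf{e}}
\def\vu{\mathbf{u}}
\def\vv{\mathbf{v}}
\def\vxi{\boldsymbol{\xi}}
\def\vzeta{\boldsymbol{\zeta}}
\def\cL{\mathcal{L}}
\def\cS{\mathcal{S}}
\def\cN{\mathcal{N}}
\def\xh{\widehat{\x}}
\def\ph{\widehat{\p}}
\def\nh{\widehat{\nabla}}
\def\eps{\varepsilon}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\soft}{soft}

\title{No False Discoveries from Nearly Linearly Many Fourier Measurements:\\
the Noisy Lasso and Perturbed Proximal Gradient Descent}
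\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study whether $\ell_1$ regularization selects only true coordinates of a fixed
$s$-sparse signal in $\R^d$ that is observed at $m$ uniformly random Fourier
frequencies. The support, signs and magnitudes of the signal are arbitrary. In this
generality the usual coherence argument needs order $s^2\log d$ measurements. We give
two results that need only a nearly linear number. First, under Gaussian noise and
with the standard regularization parameter, the ordinary Lasso makes no false
discovery, and has the entrywise accuracy of an orthogonal design, once
$m\gtrsim s\log^3 d$. Second, proximal gradient descent with decreasing thresholds
keeps its first $T$ iterates inside the true support and converges geometrically in
$\ell_\infty$ down to the noise level, although it reuses one set of measurements.
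This needs $m\gtrsim s\log^3(dT)$ if a small Gaussian perturbation is added to each
gradient, and $m\gtrsim s\log(dT)(\log\log s)^2$ if instead the corner of the soft
threshold is rounded. The proof extends the moment bound of Cand\`es, Romberg and Tao
to nonlinear iterations, and shows that the noisy Lasso, up to an added Gaussian
vector, has exactly the law of the solution of an analytic fixed point equation.
\end{abstract}

\section{Introduction and Related Work}

Compressive sensing aims to recover a sparse vector $\x_*\in\R^d$ from linear
measurements $\y=U\x_*+\ve$. \citet{jin2013} proposed to view $U^\top(U\x-\y)$ as a
stochastic gradient of $\frac12\|\x-\x_*\|_2^2$, and to remove its noise by soft
thresholding at a decreasing level. Under the restricted isometry property (RIP),
they showed that the iterates converge geometrically and contain at most $s$ false
coordinates. They also pointed out the obstacle to a finer analysis: every gradient is
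computed from the same measurements, so the gradient noise $(I-U^\top U)(\x_t-\x_*)$
is not a martingale difference. If it could be bounded entrywise as though $\x_t$
were independent of $U$, there would be no false coordinates at all. At a fixed point,
the same vector determines the false discoveries and the entrywise error of the Lasso.
We prove such a bound for uniformly random Fourier measurements of any fixed real
sparse signal, with $m$ linear in $s$ up to logarithms. It holds for the Lasso with
Gaussian noise and standard tuning (Theorem~\ref{thm:lasso}), and for proximal
gradient descent with either a small Gaussian perturbation or a rounded threshold
(Theorem~\ref{thm:alg}). To our knowledge, Theorem~\ref{thm:lasso} is the first proof
of this property for the Fourier Lasso at a nearly linear sample size that assumes
neither a random signal nor a lower bound on its nonzero entries.

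We now review what is known about false discoveries and entrywise error. For Gaussian
designs, \citet{wainwright2009} showed that the Lasso needs order $s\log d$
measurements to avoid false discoveries, and \citet{javanmard2018} showed that the
above noise vector is negligible when $m\gg s\log^2d$. \citet{chen2026} obtained the
optimal entrywise error from $O(s\log d)$ Gaussian measurements by splitting the
sample. These arguments use the fresh randomness in each column of $U$, whereas a
column of a Fourier matrix can be a function of the other columns. Coherence arguments
\citep{tropp2006,lounici2008} apply to Fourier matrices but require
$m\gtrsim s^2\log d$. \citet{candes2009} avoided the quadratic cost for signals with
random support, random signs and large entries. \citet{candes2011} treated every fixed
signal with $O(s\log d)$ measurements, but bounded only the $\ell_2$ and $\ell_1$
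errors. \citet{kunis2008} met the same dependence problem in orthogonal matching
pursuit, and analyzed its first step. \citet{nakos2019} achieved a strong entrywise
guarantee from $O(s\log s\log d)$ Fourier samples with a special algorithm that uses
independent batches and rounds to randomly shifted grids. \citet{hoppe2022} state
confidence intervals for the debiased Lasso at a nearly linear sample size for general
bounded orthonormal systems. We do not use that work. The remark at the end of
Section~\ref{sec:analysis} shows that Theorem~\ref{thm:lasso} is false for general
bounded orthonormal systems, so its proof has to use more than boundedness and
orthonormality.

Our analysis is closest to that of \citet{candes2006}, who bounded the entries of
powers of the Fourier error matrix, applied to a fixed vector, by counting set
partitions. That bound is enough for the Lasso when all nonzero entries are well above
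the threshold, because the optimality conditions are then linear. Entries near the
threshold make the problem nonlinear and nonsmooth. We handle the nonlinearity by
extending their count from paths to trees. Tree expansions are familiar from
asymptotic universality results for message passing, with independent entries
\citep{bayati2015} or random signs \citep{dudeja2023}. The main new step concerns the
nonsmoothness. Gaussian noise is well known to smooth the \emph{mean} of a nonsmooth
map \citep{duchi2012}. We show that it allows the random map itself to be replaced by
an analytic one, without changing the law of the iterates or of the fixed point. This
step needs noise, and we do not settle the case of exact, unperturbed soft
thresholding with noiseless data. We also do not claim that our logarithmic factors
are optimal.

\section{Algorithm}

Let $\x_*\in\R^d$, $d\ge3$, be a deterministic signal with $s\ge1$ nonzero entries.
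We write $[\x]_k$ for the $k$-th entry of $\x$, $\cS(\x)$ for its support, and
$\cS_*=\cS(\x_*)$. We identify $[d]$ with an arbitrary abelian group of order $d$.
This covers the discrete Fourier transform in every dimension and the Walsh--Hadamard
transform. The letter $C$ denotes sufficiently large absolute constants.

\begin{definition}[random Fourier measurements]\label{def:U}
Let $\chi_1,\dots,\chi_m$ be independent, uniformly random characters of the group.
Let $U\in\R^{2m\times d}$ have the rows $\mathrm{Re}\,\chi_i/\sqrt m$ and
$\mathrm{Im}\,\chi_i/\sqrt m$. We observe $\y=U\x_*+\ve$, where
$\ve\sim\cN(0,\sigma^2I)$ is independent of $U$.
\end{definition}

The columns of $U$ have unit norm. Following \citet{jin2013}, we approximate the
gradient of $\cL(\x)=\frac12\|\x-\x_*\|_2^2$ by $\nh\cL(\x)=U^\top(U\x-\y)$. A unit
step along the exact gradient would land on $\x_*$. The approximate step lands on
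\begin{equation}\label{eq:step}
\x-\nh\cL(\x)=\x_*+E(\x-\x_*)+\z,\qquad E=I-U^\top U,\quad \z=U^\top\ve .
\end{equation}
Each entry of $\z$ is $\cN(0,\sigma^2)$. If $\x-\x_*$ were independent of $U$,
supported on $\cS_*$ and bounded entrywise by $\tau$, then for $m\gtrsim s\log d$
Bernstein's inequality would give
\begin{equation}\label{eq:ideal}
\|E(\x-\x_*)\|_\infty\lesssim\tau\sqrt{s\log d/m}.
\end{equation}
A threshold above this level, and above the level of $\z$, would then erase every
coordinate outside $\cS_*$. Our task is to prove \eqref{eq:ideal} when $\x$ is
computed from $U$.

Let $\soft(u)=\sign(u)[|u|-1]_+$, where $[u]_+=\max(u,0)$. Scalar functions act on
vectors entrywise. The solutions of the Lasso
\begin{equation}\label{eq:lasso}
\min_{\x\in\R^d}\ \tfrac12\|U\x-\y\|_2^2+\lambda\|\x\|_1
\end{equation}
are the fixed points of the proximal step
$\x\mapsto\lambda\soft\big((\x-\nh\cL(\x))/\lambda\big)$. Algorithm~\ref{alg:1}
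iterates this step with decreasing thresholds. It is the algorithm of \citet{jin2013}
with unit step size and one of two modifications.

\begin{itemize}
\item \textbf{Option I} keeps the exact $\ell_1$ proximal mapping and adds a small
Gaussian vector to the gradient.
\item \textbf{Option II} is deterministic and averages the soft threshold over its
level. Let $N=\lceil\log_2(2s)\rceil$ and
$\Lambda=\sum_{i=1}^N1/i=O(\log\log s)$. With $V_1,\dots,V_N$ independent and uniform
on $[0,1]$, put
\begin{equation}\label{eq:eta}
\eta(u)=\E\,\sign(u)\big[|u|-\Theta\big]_+,\qquad
\Theta=1+\sum_{i=1}^N\frac{V_i}{i\Lambda}\in[1,2].
\end{equation}
This function vanishes on $[-1,1]$ and satisfies $|\eta(u)-u|\le2$. It is
nondecreasing and $1$-Lipschitz, so it is still the proximal mapping of a convex
penalty.
\end{itemize}

\paragraph{Remark:} Neither option draws new measurements or splits the given ones.
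The perturbation in Option I does not make $\x_t$ independent of $U$. Its purpose is
to make the law of the next iterate depend smoothly on $U$. For the Lasso the
measurement noise already does this, so the estimator needs no modification.

\begin{algorithm}[t]
\caption{Proximal Gradient Descent with One Set of Fourier Measurements}
\label{alg:1}
\begin{algorithmic}[1]
\STATE {\bf Input:} $U$, $\y$, thresholds $\tau_1,\dots,\tau_T>0$, and
$L=\log(dT/\delta)$
\STATE {\bf Initialize} $\x_1=0$
\FOR{$t=1,\dots,T$}
\STATE Compute $\xh_t=\x_t-U^\top(U\x_t-\y)$
\STATE Option I: draw a fresh $\n_t\sim\cN(0,I/(64L))$ and set
$\x_{t+1}=\tau_t\soft(\xh_t/\tau_t+\n_t)$
\STATE Option II: set $\x_{t+1}=\tau_t\,\eta(\xh_t/\tau_t)$
\ENDFOR
\STATE {\bf Output} $\x_{T+1}$
\end{algorithmic}
\end{algorithm}

We close the section with the two main results. Both assume the model of
Definition~\ref{def:U}, with $\x_*$ fixed before $U$ is drawn, and $0<\delta<1/2$.

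\begin{thm}[Lasso]\label{thm:lasso}
Let $\sigma>0$, $L=\log(d/\delta)$ and $\lambda=A\sigma\sqrt L$, where $A\ge8$.
If $m\ge CA^2sL^3$, then with probability at least $1-\delta$ the
problem \eqref{eq:lasso} has a unique solution $\x_\lambda$, and
\[
\text{(i) }\cS(\x_\lambda)\subseteq\cS_*,\qquad
\text{(ii) }\|\x_\lambda-\x_*\|_\infty\le2\lambda,\qquad
\text{(iii) }\|E(\x_\lambda-\x_*)\|_\infty\le C\lambda\sqrt{sL/m}.
\]
\end{thm}

Thus the Lasso selects every entry larger than $2\lambda$ in magnitude and no zero
entry, however many small entries are present. By \eqref{eq:step} and (iii), each
entry of the debiased estimate $\x_\lambda+U^\top(\y-U\x_\lambda)$ equals the true
entry, plus a $\cN(0,\sigma^2)$ variable, plus a remainder of at most
$CA\sigma L\sqrt{s/m}$. This is the order of the remainder that \citet{javanmard2018}
obtained for Gaussian designs.

\begin{thm}[proximal gradient descent]\label{thm:alg}
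Let $\sigma\ge0$, $0<\rho\le1$ and $L=\log(dT/\delta)$. Fix deterministic thresholds
with
\[
\tau_0:=\tau_1\ge\|\x_*\|_\infty,\qquad
\rho\tau_{t-1}\le\tau_t\le\tau_{t-1},\qquad \tau_T\ge8\sigma\sqrt L .
\]
Assume $m\ge C\rho^{-2}sL^3$ for Option I, or $m\ge C\rho^{-2}\Lambda^2sL$ for
Option II. Then with probability at least $1-\delta$, for all $t=1,\dots,T$,
\[
\text{(i) }\cS(\x_{t+1})\subseteq\cS_*,\qquad
\text{(ii) }\|\x_{t+1}-\x_*\|_\infty\le3\tau_t,\qquad
\text{(iii) }\|E(\x_t-\x_*)\|_\infty\le C\tau_{t-1}\sqrt{sL/m}.
\]
\end{thm}

For noiseless data we may take $\tau_t=\rho^{t-1}\tau_1$. The convergence is then
geometric, with a ratio of order $\sqrt{s/m}$ up to logarithmic factors.

\section{Analysis}\label{sec:analysis}

We begin with notation. We abbreviate $\cS=\cS_*$, extend vectors in $\R^\cS$ by zero,
and write $\odot$ for the entrywise product. Let $F=[E]_{\cS,\cS}$, and let $E_j$ be
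the $j$-th row of $E$ restricted to $\cS$. Throughout, $L\ge\log(2d)$ and
$\eps=\sqrt{sL/m}\le1/4$. Define the event
\[
\Omega=\Big\{\|F\|_2\le4\eps\ \text{ and }\ \max_{j\in[d]}\|E_j\|_2\le4\eps\Big\}.
\]
The diagonal of $E$ is zero, and for $j\ne k$,
\begin{equation}\label{eq:entry}
[E]_{j,k}=-\frac1{2m}\sum_{i=1}^m\big(\chi_i(j-k)+\chi_i(k-j)\big).
\end{equation}
By Hoeffding's inequality, an entry exceeds $4\sqrt{L/m}$ in magnitude with
probability at most $2e^{-8L}$. Also $F=\frac1m\sum_i(I-X_i)$, where the $X_i$ are
independent, $0\preceq X_i\preceq sI$ and $\E X_i=I$. The matrix Bernstein inequality
\citep{tropp2012} gives $\Pr(\|F\|_2>u)\le2s\exp(-3mu^2/(8s))$ for $u\le1$. Hence
$\Pr(\Omega^c)\le e^{-3L}$.

Theorems~\ref{thm:tree} and~\ref{thm:smooth} below prove \eqref{eq:ideal} for smooth
iterations. Theorems~\ref{thm:couple} and~\ref{thm:law} then reduce soft thresholding
to the smooth case. The group structure enters through Theorem~\ref{thm:tree}.

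\begin{definition}[diagram]
Diagrams are the random vectors in $\R^d$ generated by the following rules. The
all-ones vector is a diagram of degree $0$. If $D$ and $D'$ are diagrams of degrees
$\ell$ and $\ell'$, then $D\odot D'$ is a diagram of degree $\ell+\ell'$, and
$E(\vc\odot D)$ is a diagram of degree $\ell+1$ for every deterministic
$\vc\in[-1,1]^\cS$.
\end{definition}

\begin{thm}\label{thm:tree}
If $D$ is a diagram of degree $M$ with $1\le M\le m/s$, then
$|\E[D]_j|\le(eMs/m)^{M/2}$ for every $j\in[d]$.
\end{thm}

\begin{proof}
By induction on the rules, there is a rooted tree with $M$ non-root vertices such that
\[
[D]_j=\sum_{(k_v)}\ \prod_{v}[\vc_v]_{k_v}[E]_{k_{v^-},k_v}.
\]
Here $v$ runs over the non-root vertices, $v^-$ is the parent of $v$, the root has
label $j$, the other labels $k_v$ range over $\cS$, and $\vc_v\in[-1,1]^\cS$. Only
labelings with $k_v\ne k_{v^-}$ for all $v$ contribute.

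Expand each factor by \eqref{eq:entry}. This assigns to each $v$ a sample index and a
sign $\epsilon_v$, with overall weight $(2m)^{-M}$. Partition the vertices into blocks
according to their sample index. A partition with $b$ blocks arises from at most $m^b$
assignments of indices. By independence and the orthogonality of characters, the
product of characters has expectation $1$ if
\begin{equation}\label{eq:block}
\sum_{v\in B}\epsilon_v(k_{v^-}-k_v)=0\qquad\text{for every block }B,
\end{equation}
and expectation $0$ otherwise. A singleton block would force $k_v=k_{v^-}$, so only
$b\le M/2$ matters.

Order the vertices so that parents precede children, and let $v$ be the last vertex of
a block $B$. No child of $v$ lies in $B$. Thus $k_v$ occurs exactly once in the
equation for $B$, with coefficient $\pm1$, and is determined by earlier labels. So at
most $s^{M-b}$ labelings satisfy \eqref{eq:block}. There are $2^M$ choices of signs
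and at most $b^M/b!\le e^bb^{M-b}$ partitions with $b$ blocks. Therefore
\[
|\E[D]_j|\le\sum_{1\le b\le M/2}e^b\Big(\frac{bs}m\Big)^{M-b}
\le\frac M2\Big(\frac{eMs}{2m}\Big)^{M/2}\le\Big(\frac{eMs}m\Big)^{M/2}.\qedhere
\]
\end{proof}

We next apply this bound to a nonlinear iteration. Call $\psi:\R\to\R$
\emph{$r$-regular} if it is $1$-Lipschitz and there is a power series
$\widetilde\psi$ with real coefficients, convergent and bounded by $4$ on the complex
disc $|w|<r$, such that $|\psi-\widetilde\psi|\le s^{-1/2}$ on $(-r,r)$.

\begin{thm}\label{thm:smooth}
Let $0<\rho,r\le1$ and $\eps\le\rho r/2000$. For $t\le T$, fix deterministic numbers
$\rho_t\in[\rho,1]$, vectors $\vb_{t,i}\in\R^\cS$ with
$\|\vb_{t,i}\|_\infty\le(4/\rho)^i$, and maps $\psi_t:\R^\cS\to\R^\cS$ that apply an
$r$-regular function $\psi_{t,k}$ to each coordinate $k$. Fix $\p_1\in[-4,4]^\cS$,
and on $\Omega$ define
\begin{equation}\label{eq:iter}
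\p_{t+1}=\psi_t\Big(\rho_t^{-1}F\p_t+\sum_{i\ge1}F^i\vb_{t,i}\Big).
\end{equation}
Then $\Pr\big(\Omega\text{ and }\max_{t\le T}\|E\p_t\|_\infty>200\eps\big)
\le dTe^{-4L}$.
\end{thm}

\begin{proof}
We expand the iteration in powers of $E$, bound the terms of low degree, and show that
their sum stays close to $\p_t$.

\emph{Step 1: the expansion.} By Cauchy's estimate,
$\widetilde\psi_{t,k}(w)=\sum_{i\ge0}[\vc_{t,i}]_k(w/r)^i$ with
$\vc_{t,i}\in[-4,4]^\cS$. Define formal power series in a scalar $z$ by $P_1=\p_1$ and
\[
Q_t=zEP_t,\qquad
W_t=\rho_t^{-1}Q_t+\sum_{i\ge1}z^iEF^{i-1}\vb_{t,i},\qquad
P_{t+1}=\sum_{i\ge0}\vc_{t,i}\odot(W_t/r)^{\odot i}.
\]
These are well defined because $W_t$ has no constant term. Denote the coefficients of
$z^\ell$ by $P_{t,\ell}$, $Q_{t,\ell}$ and $W_{t,\ell}$.

Put $\theta=\rho r/32$. Say that a series has \emph{size} at most $a$ if its $\ell$-th
coefficient is a finite linear combination of diagrams of degree $\ell$, with
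deterministic weights of total absolute value $a_\ell$, and
$\sum_\ell a_\ell\theta^\ell\le a$. Sizes add under sums and multiply under $\odot$.
For $\vc\in\R^\cS$, the operation $W\mapsto zE(\vc\odot W)$ multiplies the size by at
most $\theta\|\vc\|_\infty$.

We claim that $Q_t$ has size at most $8\theta$ and $W_t$ has size at most $r/2$. This
holds for $Q_1$. If it holds for $Q_t$, then $W_t$ has size at most
\[
8\theta/\rho+\sum_{i\ge1}(4\theta/\rho)^i\le16\theta/\rho=r/2,
\]
and so $Q_{t+1}$ has size at most $4\theta\sum_{i\ge0}2^{-i}=8\theta$.

\emph{Step 2: terms of low degree.} Let $n=\lceil L\rceil$, so that $n\le2L$ and
$2^n\ge\sqrt s$. For $1\le\ell\le n$, choose an even $q$ with $5L\le q\ell\le9L$. The
$q$-th entrywise power of a diagram of degree $\ell$ is a diagram of degree $q\ell$.
By Theorem~\ref{thm:tree}, every entry of a diagram of degree $\ell$ therefore has
$L^q$ norm at most $(9e\eps^2)^{\ell/2}\le(5\eps)^\ell$. A random variable exceeds
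$e^\ell$ times its $L^q$ norm in magnitude with probability at most
$e^{-q\ell}\le e^{-5L}$. Put $\kappa=14\eps/\theta\le1/4$. Step 1, Minkowski's
inequality and a union bound give
\begin{equation}\label{eq:coef}
\|Q_{t,\ell}\|_\infty\le8\theta\kappa^\ell,\qquad
\|W_{t,\ell}\|_\infty\le\tfrac r2\kappa^\ell\qquad(t\le T,\ 1\le\ell\le n),
\end{equation}
except with probability $2ndTe^{-5L}\le dTe^{-4L}$. From now on assume
\eqref{eq:coef} and $\Omega$.

\emph{Step 3: an approximate trajectory.} Put $\ph_t=\sum_{\ell<n}P_{t,\ell}$ and
$\widehat W_t(z)=\sum_{\ell\le n}[W_{t,\ell}]_\cS\,z^\ell$. Then
\[
\|E\ph_t\|_\infty=\Big\|\sum_{\ell=1}^nQ_{t,\ell}\Big\|_\infty\le150\eps,\qquad
\widehat W_t(1)=\rho_t^{-1}F\ph_t+\sum_{i=1}^nF^i\vb_{t,i}.
\]
For complex $|z|\le2$, \eqref{eq:coef} gives $\|\widehat W_t(z)\|_\infty\le r/2$. So
$z\mapsto\widetilde\psi_t(\widehat W_t(z))$ is holomorphic and bounded entrywise by
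$4$ on that disc, and its $\ell$-th Taylor coefficient is bounded entrywise by
$4\cdot2^{-\ell}$. For $\ell\le n$ this coefficient is $P_{t+1,\ell}$. Hence
\[
\|\ph_{t+1}-\psi_t(\widehat W_t(1))\|_2\le\sqrt s\,\big(8\cdot2^{-n}+s^{-1/2}\big)\le9 .
\]

\emph{Step 4: stability.} On $\Omega$ we have $\|F\|_2\le\rho/8$. Thus the series in
\eqref{eq:iter} converges, and its terms with $i>n$ have total norm at most
$\sqrt s\,2^{-n}\le1$. Since $\psi_t$ is $1$-Lipschitz,
\[
\|\p_{t+1}-\ph_{t+1}\|_2\le\tfrac18\|\p_t-\ph_t\|_2+10 .
\]
As $\ph_1=\p_1$, we obtain $\|\p_t-\ph_t\|_2\le12$ for all $t\le T$. Therefore
$\|E\p_t\|_\infty\le150\eps+12\max_j\|E_j\|_2\le200\eps$.
\end{proof}

Near its corner, the soft threshold is not $r$-regular for any useful $r$. The next
theorem shows that, with Gaussian noise on both its input and its output, it has the
same distribution at each point as a random regular function.

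\begin{thm}\label{thm:couple}
There is an absolute constant $c_0\in(0,1/2]$ with the following property. Let
$\phi:\R\to\R$ be $1$-Lipschitz with $|\phi(0)|\le2$, let $0<\nu\le1/(8\sqrt L)$, and
let $\xi,g$ be independent standard normal variables. Then there is a random
$1$-Lipschitz function $\Psi$ such that
\begin{itemize}
\item[(a)] for each $w\in\R$, $\Psi(w)$ has the law of $\phi(w+\nu\xi)+\nu g$;
\item[(b)] with probability at least $1-e^{-3L}$, $\Psi$ is
$(c_0\nu/\sqrt L)$-regular, with $\widetilde\Psi=\Psi$ on the real interval.
\end{itemize}
\end{thm}

\begin{proof}
Replace $\phi$ by $\phi(\nu\,\cdot)/\nu$. It then suffices to take $\nu=1$, with no
condition on $\phi(0)$, and to prove in place of (b) that $\Psi$ extends
holomorphically to $|w|<r:=c_0/\sqrt L$ and stays within $7\sqrt L$ of $\phi(0)$
there. After scaling back, the extension is bounded by $2+7\nu\sqrt L\le4$.

Let $\gamma$ and $\Gamma$ be the standard normal density and distribution function.
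The distribution function of $\phi(w+\xi)+g$ is
\[
K(w,p)=\int\gamma(v-w)\,\Gamma(p-\phi(v))\,dv .
\]
It is entire on $\mathbb C^2$, and for real arguments it increases strictly in $p$
from $0$ to $1$. Let $\omega$ be uniform on $(0,1)$, and define $\Psi(w)$ as the
quantile given by $K(w,\Psi(w))=\omega$. Then (a) holds. The variables
$\phi(w+\xi)+g$ and $\phi(w'+\xi)+g$ differ by at most $|w-w'|$, and hence so do their
quantiles. Thus $\Psi$ is $1$-Lipschitz.

Let $p_0=\Psi(0)$ and $q_0=\partial_pK(0,p_0)$. The variable $p_0$ has density
$\partial_pK(0,\cdot)$, and $|p_0-\phi(0)|$ is stochastically dominated by
$|\xi|+|g|$. So, except with probability $2e^{-9L/2}+12\sqrt L\,e^{-8L}\le e^{-3L}$,
\[
|p_0-\phi(0)|\le6\sqrt L\qquad\text{and}\qquad q_0\ge e^{-8L}.
\]
Assume these bounds. Put $Y=p_0-\phi(v)$, and consider the probability measure
$\pi(dv)=\gamma(v)\gamma(Y)\,dv/q_0$. Differentiating $K$, and integrating by parts
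for the derivative in $w$, we get for complex $w,u$
\[
\frac{\partial_pK(w,p_0+u)}{q_0}=\E_\pi[J],\qquad
\frac{\partial_wK(w,p_0+u)}{q_0}=-\E_\pi[\phi'(v)J],\qquad
J=e^{wv-uY-(w^2+u^2)/2}.
\]
Direct integration gives $\E_\pi e^{(v^2+Y^2)/4}\le1/q_0\le e^{8L}$. By Jensen's
inequality, $\E_\pi e^{(v^2+Y^2)/(32L)}\le e$. For $|w|,|u|\le2r$ we have
\[
|J-1|\le e^{c_0X}-1\le c_0e^X,\qquad X=2+2(|v|+|Y|)/\sqrt L ,
\]
and $\E_\pi e^X$ is bounded by an absolute constant. Choose $c_0$ so that
$\E_\pi|J-1|\le1/4$. Then $|\partial_pK/q_0-1|\le1/4$ and
$|\partial_wK/q_0|\le5/4$ on this bidisc.

For $|w|<r$, consider the map $u\mapsto u-(K(w,p_0+u)-\omega)/q_0$ on the disc
$|u|\le2r$. It is a $\frac14$-contraction and moves $0$ by at most $5r/4$, so it maps
the disc into itself. Its fixed point $u(w)$ is the uniform limit of the iterates
started at $0$. Hence $u(w)$ is holomorphic in $w$, and real for real $w$. So
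$p_0+u(w)$ extends $\Psi$, and it lies within $6\sqrt L+2r\le7\sqrt L$ of $\phi(0)$.
\end{proof}

In an iteration with fresh noise at each step, property (a) lets us substitute $\Psi$
for the original map. In a fixed point equation this is not clear, because each random
map is evaluated at a point that depends on that map. The substitution is nevertheless
exact.

\begin{thm}\label{thm:law}
Fix a matrix $F$ with $\|F\|_2\le1/2$ and a vector $\vb$. Let $\Phi_k$, $k\in\cS$, be
independent random $1$-Lipschitz functions, and let $\p$ be the unique solution of
\[
[\p]_k=\Phi_k([F\p+\vb]_k),\qquad k\in\cS .
\]
Then the law of $\p$ depends only on the laws of the real random variables
$\Phi_k(w)$, for $k\in\cS$ and $w\in\R$.
\end{thm}

\begin{proof}
Existence and uniqueness follow from the contraction principle. It is enough to
replace one function $\Phi_k$ at a time, so condition on all the others. For
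$u\in\R$, let $\p(u)$ be the unique vector that has $k$-th entry $u$ and satisfies the
other equations. Put $w(u)=[F\p(u)+\vb]_k$. Neither function involves $\Phi_k$.

Let $\Delta=\p(u)-\p(u')$ and $a=\sum_{l\ne k}[F\Delta]_l^2$. The other equations give
$\|\Delta\|_2^2\le(u-u')^2+a$. Therefore
\[
(w(u)-w(u'))^2+a=\|F\Delta\|_2^2\le\tfrac14\big((u-u')^2+a\big),
\]
and $w$ is $\frac12$-Lipschitz. So $u\mapsto u-\Phi_k(w(u))$ is strictly increasing,
and its zero is $[\p]_k$. Conditionally on the other functions,
\[
\Pr([\p]_k\le u)=\Pr\big(\Phi_k(w(u))\le u\big).
\]
The right side involves $\Phi_k$ only at the fixed argument $w(u)$. Since
$\p=\p([\p]_k)$, this determines the conditional law of $\p$.
\end{proof}

We can now prove the main results. We say that a centered Gaussian vector is
\emph{typical} if each entry is at most $3\sqrt L$ times its standard deviation in
magnitude. This fails with probability at most $e^{-3L}$ per entry.

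\begin{proof}[Proof of Theorem~\ref{thm:lasso}]
Put $\nu=\sigma/(\sqrt2\lambda)=1/(A\sqrt{2L})$ and $r=c_0\nu/\sqrt L$. The assumption
on $m$ gives $\eps\le r/2000$, so $\|F\|_2\le1/8$ on $\Omega$. As in
\citet{wainwright2009}, we first study the solution $\x^o$ of \eqref{eq:lasso}
restricted to $\cS$, which is unique on $\Omega$. By \eqref{eq:step}, the vector
$\vv=(\x^o-\x_*)/\lambda$ satisfies
\[
\vv=\phi\big(F\vv+[\z]_\cS/\lambda\big),\qquad
\phi_k(w)=\soft([\x_*]_k/\lambda+w)-[\x_*]_k/\lambda .
\]
Each $\phi_k$ is $1$-Lipschitz, and $|\phi_k(w)|\le1+|w|$.

\emph{Splitting the noise.} Given $U$, the vector $[\z]_\cS/\lambda$ has law
$\cN(0,2\nu^2(I-F))$. Let $\vxi,\g,\vzeta\in\R^\cS$ be standard Gaussian vectors,
independent of each other and of $U$. On $\Omega$, the joint law of $(U,\vv)$ is
unchanged if we replace $[\z]_\cS/\lambda$ by
\[
\nu\vxi+\nu F\g+\nu(I-2F-F^2)^{1/2}\vzeta ,
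\]
because the covariances agree. Write
$(1-2z-z^2)^{1/2}=1+\sum_{i\ge1}\alpha_iz^i$. Cauchy's estimate on $|z|=1/4$ gives
$|\alpha_i|\le4^i$. Put $\vb_i=\alpha_i\nu\vzeta$ and $\p=\vv+\nu\g$. The term
$\nu F\g$ now becomes noise on the output:
\begin{equation}\label{eq:fp}
\p=\Phi\Big(F\p+\sum_{i\ge1}F^i\vb_i\Big),\qquad
\Phi_k(w)=\phi_k\big(\nu[\vzeta]_k+w+\nu[\vxi]_k\big)+\nu[\g]_k .
\end{equation}

\emph{Passing to regular maps.} Condition on a typical $\vzeta$. Then
$\nu\|\vzeta\|_\infty\le1$, so $\|\vb_i\|_\infty\le4^i$ and
Theorem~\ref{thm:couple} applies to $\phi_k(\nu[\vzeta]_k+\cdot)$. Let $\Psi_k$ be the
resulting functions, drawn independently of each other and of $U$. Let $\p'$ solve
\eqref{eq:fp} with $\Psi$ in place of $\Phi$. By Theorem~\ref{thm:law}, $\p$ and $\p'$
have the same conditional law given any $U$ in $\Omega$.

Now condition on $\Psi$ instead of $U$, and suppose that every $\Psi_k$ satisfies (b)
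of Theorem~\ref{thm:couple}. Apply Theorem~\ref{thm:smooth} with $\psi_t=\Psi$,
$\rho=1$, $\p_1=0$ and $T=d$. This iteration is a $\frac18$-contraction with fixed
point $\p'$, and $\|\p_2\|_2\le4\sqrt s$. So
$\|\p'-\p_d\|_2\le5\sqrt s\,8^{1-d}\le1$. Hence $\|E\p'\|_\infty\le204\eps$ on
$\Omega$, except with probability $d^2e^{-4L}\le de^{-3L}$.

After averaging over $\Psi$, the equality of laws transfers this bound to $\p$. Given
$U$ in $\Omega$, the entries of $E\g$ are Gaussian with standard deviation at most
$4\eps$. If $E\g$ is typical, then $\nu\|E\g\|_\infty\le2\eps$, and we conclude that
\begin{equation}\label{eq:Ev}
\|E\vv\|_\infty\le206\eps\le1/8 .
\end{equation}

\emph{Removing the restriction.} The event \eqref{eq:Ev} depends only on $(U,\vv)$, so
it has the same probability in the original model. Suppose there that $\z$ is also
typical, so that $\|\z\|_\infty\le3\lambda/8$. For $j\notin\cS$, \eqref{eq:step} gives
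\[
|[\nh\cL(\x^o)]_j|=|\lambda[E\vv]_j+[\z]_j|\le\lambda/2 .
\]
So $\x^o$ solves \eqref{eq:lasso}. All solutions share the value of $U\x$, and hence
of $\nh\cL(\x)$, so all of them vanish outside $\cS$. This proves uniqueness and (i).
Claim (ii) follows from $|\phi_k(w)|\le1+|w|$, and (iii) is \eqref{eq:Ev}.

The excluded events are $\Omega^c$, an atypical $\vzeta$, $E\g$ or $\z$, a failure of
(b) for some $k$, and the exception in Theorem~\ref{thm:smooth}. Their total
probability is at most $6de^{-3L}\le\delta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
Let $f=\soft$ for Option I. Let $f=\eta$ and $\n_t=0$ for Option II. Let $\x_t^o$ be
the iterates of the algorithm when all coordinates outside $\cS$ are held at zero. Put
$\vv_t=(\x_t^o-\x_*)/\tau_{t-1}$ and $\rho_t=\tau_t/\tau_{t-1}$. Then
$\|\vv_1\|_\infty\le1$ and
\[
\vv_{t+1}=\phi_t\big(\rho_t^{-1}F\vv_t+[\z/\tau_t+\n_t]_\cS\big),\qquad
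\phi_{t,k}(w)=f([\x_*]_k/\tau_t+w)-[\x_*]_k/\tau_t .
\]
We show below that, with high probability,
\begin{equation}\label{eq:Evt}
\|E\vv_t\|_\infty\le206\eps\le\rho/8\qquad(t\le T).
\end{equation}
If in addition $\z$ and all $\n_t$ are typical, then
$\|\rho_t^{-1}E\vv_t+\z/\tau_t+\n_t\|_\infty\le7/8$. Since $f$ vanishes on $[-1,1]$,
induction using \eqref{eq:step} gives $\x_t=\x^o_t$ for all $t\le T+1$. This proves
(i) and (iii), and (ii) follows from $|f(u)-u|\le2$.

To prove \eqref{eq:Evt}, we may replace $[\z]_\cS$ by $\sigma(I-F)^{1/2}\vzeta_0$,
where $\vzeta_0$ is standard Gaussian and independent of $U$. The Taylor coefficients
of $(1-z)^{1/2}$ are at most $1$ in magnitude.

\emph{Option I.} Put $\nu=1/(8\sqrt{2L})$ and $r=c_0\nu/\sqrt L$. The assumption on
$m$ gives $\eps\le\rho r/2000$. On $\Omega$, replace $[\n_t]_\cS$ by
\[
\nu\vxi_t+\nu\rho_t^{-1}F\g_t+\nu(I-\rho_t^{-2}F^2)^{1/2}\vzeta_t,
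\]
with new independent standard Gaussian vectors. Given $U$, this has the correct law
$\cN(0,2\nu^2I)$. Expand the two square roots as
\[
\frac\sigma{\tau_t}(I-F)^{1/2}\vzeta_0+\nu(I-\rho_t^{-2}F^2)^{1/2}\vzeta_t
=\va_t+\sum_{i\ge1}F^i\vb_{t,i},
\]
where $\va_t$ and $\vb_{t,i}$ do not depend on $U$. Condition on typical
$\g_1,\vzeta_0,\dots,\vzeta_T$. Then $\|\va_t\|_\infty\le1$ and
$\|\vb_{t,i}\|_\infty\le\rho^{-i}$. The vectors $\p_t=\vv_t+\nu\g_t$ satisfy
$\|\p_1\|_\infty\le2$, and they obey \eqref{eq:iter} with the random maps
\[
\Phi_{t,k}(w)=\phi_{t,k}\big([\va_t]_k+w+\nu[\vxi_t]_k\big)+\nu[\g_{t+1}]_k
\]
in place of $\psi_{t,k}$. These maps are independent over $(t,k)$. Given $U$,
replacing them by independent maps $\Psi_{t,k}$ from Theorem~\ref{thm:couple} does not
change the transition kernels of the Markov chain $(\p_t)$. Condition on the
$\Psi_{t,k}$, assume that they are all $r$-regular, and apply
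Theorem~\ref{thm:smooth}. It gives $\|E\p_t\|_\infty\le200\eps$ for the new chain, and
therefore, with the same overall probability, for the old one. If every $E\g_t$ is
typical given $U$, then \eqref{eq:Evt} follows.

\emph{Option II.} Put $r=1/(4\Lambda)$. Again $\eps\le\rho r/2000$. We use the
classical estimate for convolutions of boxes \citep[Theorem~1.3.5]{hormander1983}.
By \eqref{eq:eta}, $\eta(u)=\E[u-\Theta]_+-\E[-u-\Theta]_+$. Each term is a
$1$-Lipschitz function convolved with $N$ uniform densities, and the derivative of the
$l$-th density is a measure of total variation $2l\Lambda$. Hence $\eta\in C^N$, and
\[
\|\eta^{(i)}\|_\infty\le2\prod_{l<i}(2l\Lambda)\le i!\,(2\Lambda)^i\qquad(1\le i\le N).
\]
Condition on a typical $\vzeta_0$, and define $\va_t$ and $\vb_{t,i}$ as above with
$\nu=0$. Let $\psi_{t,k}(w)=\phi_{t,k}([\va_t]_k+w)$, so that $|\psi_{t,k}(0)|\le3$.
Its Taylor polynomial of degree $N-1$ is bounded by $3+\sum_{i\ge1}2^{-i}=4$ on the
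disc $|w|<r$, and differs from $\psi_{t,k}$ by at most $2^{-N}\le s^{-1/2}$ on
$(-r,r)$. So $\psi_{t,k}$ is $r$-regular, and Theorem~\ref{thm:smooth} with
$\p_t=\vv_t$ gives \eqref{eq:Evt}.

For either option, the excluded events have total probability at most
$9dTe^{-3L}\le\delta$.
\end{proof}

\paragraph{Remark:} Uniform sampling cannot be replaced by an arbitrary bounded
orthonormal system. Let $P\equiv1\pmod4$ be a prime, and take the cyclic group of order
$d=P^2$. Let $\cS=\{lP:1\le l<P\}$, and let $[\vu]_{lP}=(\frac lP)$ be the Legendre
symbol. Draw the frequency $t$ with probability $\mu(t)/d$, where
$\mu(t)=1-\frac12(\frac tP)$, and divide its two rows by $\sqrt{\mu(t)}$. Then
$U^\top U$ is an average of $m$ independent copies of a matrix $X\succeq0$ with
$\E X=I$ and entries bounded by $2$. Take $m=\lceil s^{5/4}\rceil$, take $\lambda$ as
in Theorem~\ref{thm:lasso} with $A$ and $\delta$ fixed, and let $\x_*=s\lambda\vu$.

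As $P\to\infty$, the restricted solution $\x^o$ has sign vector $\vu$ with probability
tending to one. In that case $[\nh\cL(\x^o)]_0$ equals $\lambda E_0(I-F)^{-1}\vu$ plus
a term that, given $U$, is centered Gaussian with variance at most $2\sigma^2$. Write
\[
E_0(I-F)^{-1}\vu=E_0\vu+E_0F\vu+E_0F^2(I-F)^{-1}\vu .
\]
In probability, the first term is $O(\sqrt{s/m})$ and the third is
$O(\eps^3\sqrt s)=s^{1/8+o(1)}$. The quadratic Gauss sum gives
$[X]_{0,\cS}[X]_{\cS,\cS}\vu=(P/2-1)\sqrt P\,(\frac tP)/\mu(t)^2$. So the second term
has mean
\[
\frac1m\E\big([X]_{0,\cS}[X]_{\cS,\cS}\vu\big)
=\frac{(P-1)(P-2)}{3m\sqrt P}\asymp s^{1/4}.
\]
Expand it as a double sum over the samples, and use
$\E([X]_{0,\cS}\vv)^2\le2\|\vv\|_2^2$ for fixed $\vv$ and
$\E\|([X]_{\cS,\cS}-I)\vu\|_2^2\le2s^2$. This bounds its variance by
$O(s^2/m^2+s^3/m^3)$. The optimality condition therefore fails at coordinate $0$, and
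the Lasso makes a false discovery with probability tending to one.

\end{document}
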